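\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bff}{\mathbf{f}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A Sharp Threshold for Inner Consensus Loops in Distributed Barzilai-Borwein Optimization Near a Common Quadratic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider DGM-BB-C, a gradient tracking method in which every agent computes its own Barzilai-Borwein step size and each update is followed by $R$ consensus rounds. Its convergence theorem requires $R$ to be of order $1/(1-\delta)$, where $1-\delta$ is the spectral gap of the network. We determine when this requirement can be removed for agents whose Hessians are uniformly close to one constant matrix, on networks with symmetric positive semidefinite weights. The answer changes at condition number $\kappa=4$. If $\kappa>4$, order $1/(1-\delta)$ rounds are necessary on every such network, for any fixed positive tolerance on the Hessians. Two weakly coupled quadratic agents already diverge from an open set of data. If $\kappa<4$ and the tolerance is below a constant depending only on $\kappa$, a single round gives geometric convergence on every such network, in every dimension, with no safeguard on the step sizes. The lower bound comes from a cycle of three step sizes that turns weak averaging into repulsion. The upper bound comes from a quadratic inequality that holds for all network eigenvalues at once.
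\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} distributed optimization, $n$ agents minimize the average of their private objectives $f_i$ by exchanging vectors with their neighbors. Gradient tracking methods \cite{Xu15,NedicATC17,Qu18} reach the exact solution at a geometric rate when each $f_i$ is $\mu$-strongly convex and $L$-smooth. Their early analyses need step sizes that shrink with the spectral gap $1-\delta$ of the network. For constant step sizes, this dependence was later removed for several adapt-then-combine methods \cite{Li19,Alghunaim21}.

The Barzilai-Borwein (BB) step size \cite{BB88} needs no knowledge of $\mu$ or $L$. The centralized BB method converges on every strongly convex quadratic \cite{Raydan93,DaiLiao02}, and its sharp asymptotic rate is now known \cite{YangYuan26}. It can cycle on general strongly convex functions \cite{Burdakov19}. Gao, Liu, Dai, Huang and Yang \cite{Gao19} combined local BB step sizes with gradient tracking and $R$ inner consensus rounds, and called the result DGM-BB-C. They proved geometric convergence under two conditions. The average step size must stay below $2/L-\mu/L^2$ along the run, and $\delta^R$ must be smaller than a constant that is less than $1/2$. The second condition forces $R$ to grow like $1/(1-\delta)$, whatever the value of $\kappa=L/\mu$.

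Later guarantees for local adaptive step sizes also depend on the network. The extension to directed graphs in \cite{Hu21} keeps the inner loops. The spectral methods of \cite{Jakovetic19,Malaspina23} use one round, but confine the step sizes to a safeguard interval determined by global parameters. The rule of \cite{Ghaderyan25} is analyzed under a spectral radius condition, and that of \cite{Wang26}, for scalar quadratics, estimates $\delta$ online. The benefit of several rounds under constant step sizes is quantified in \cite{Berahas23}. These results give sufficient conditions. We know of no lower bound on $R$ for DGM-BB-C, and of no guarantee for it with $R$ independent of the network.

The aim of this paper is to find out whether the inner loops are needed in the case most favorable to BB step sizes, where every $f_i$ has nearly the same constant Hessian. In this case each agent would solve its own problem if left alone, and the network converges under exact averaging. For symmetric positive semidefinite weights we prove the following.
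\begin{enumerate}
\item If $\kappa>4$, then on every network the method can diverge unless $R\geq c/(1-\delta)$. The constant $c>0$ depends only on $\kappa$ and on the positive tolerance allowed on the Hessians. On suitable networks the divergent run also satisfies the average step size condition of \cite{Gao19}. Hence the dependence on $\delta$ in that theorem cannot be improved.
\item If $\kappa<4$ and the tolerance is small in terms of $\kappa$ alone, then $R=1$ gives geometric convergence on every network, with no condition on the average step size.
\end{enumerate}

Our convergence proof borrows two ideas. One is the induction over Hessian eigenvalues of Raydan \cite{Raydan93} and Dai and Liao \cite{DaiLiao02}. The other is the method of integral quadratic constraints \cite{Megretski97}, which was applied to distributed algorithms in \cite{Sundararajan20}. The new ingredient is a constraint expressing that an agent takes an overlong step in a direction only after it has almost stopped moving in that direction.

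Section II recalls the method and Section III states the results. Section IV collects auxiliary relations, which Section V uses to prove convergence. Section VI constructs the divergent examples, and Section VII concludes.

\emph{Notations:} The local vectors $x^i,y^i\in\mathbb{R}^p$ are the rows of $\bx,\by\in\mathbb{R}^{n\times p}$, and $\nabla\bff(\bx)$ has rows $\nabla f_i(x^i)$. We put $J=\frac1n\mathbf{1}\mathbf{1}^T$ and write $\ii$ for the imaginary unit. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm. For a sequence $a=(a_k)_{k\in\mathbb{Z}}$, we use $\|a\|$ and $\langle\cdot,\cdot\rangle$ for the $\ell^2$ norm and inner product, and we set $(\partial a)_k=a_k-a_{k-1}$.

\section{The DGM-BB-C Method}
The agents seek the minimizer $x^*$ of $\frac1n\sum_{i=1}^nf_i$. We write $\bx^*=\mathbf{1}(x^*)^T$.

\begin{assumption}[Smoothness and strong convexity]
Each $f_i:\mathbb{R}^p\to\mathbb{R}$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We set $\kappa=L/\mu$.
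\end{assumption}
\begin{assumption}[Tolerance $\varepsilon$]
There is a symmetric matrix $A$ with spectrum in $[\mu,L]$ such that every map $x\mapsto\nabla f_i(x)-Ax$ is $\varepsilon L$-Lipschitz.
\end{assumption}
\begin{assumption}[Network]
The weight matrix $W$ is symmetric, doubly stochastic and positive semidefinite. The spectral norm $\delta$ of $W-J$ is less than $1$.
\end{assumption}

For twice differentiable objectives, Assumption 2 says that all Hessians are within $\varepsilon L$ of $A$ in spectral norm. The linear terms are unrestricted, so the local minimizers may be far apart.

\subsection{The Algorithm}
DGM-BB-C starts from any $\bx_0$ and $\by_0=\nabla\bff(\bx_0)$, and iterates
\begin{equation}\label{alg}
\begin{aligned}
\bx_{k+1}&=W^R[\bx_k-D_k\by_k],\\
\by_{k+1}&=W^R[\by_k+\nabla\bff(\bx_{k+1})-\nabla\bff(\bx_k)].
\end{aligned}
\end{equation}
Here $D_k=\mathrm{diag}(\alpha_k^1,\dots,\alpha_k^n)$, and for $k\geq1$
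\begin{equation}\label{bb}
\alpha_k^i=\frac{(s_k^i)^Ts_k^i}{(s_k^i)^Tz_k^i}\qquad\text{or}\qquad\alpha_k^i=\frac{(s_k^i)^Tz_k^i}{(z_k^i)^Tz_k^i},
\end{equation}
where $s_k^i=x_k^i-x_{k-1}^i$ and $z_k^i=\nabla f_i(x_k^i)-\nabla f_i(x_{k-1}^i)$. One formula is fixed throughout, and all our results hold for either choice. Both give values in $[1/L,1/\mu]$ \cite[Lemma 1]{Gao19}. If $k=0$ or $s_k^i=0$, then $\alpha_k^i$ may be any number in this interval. Averaging \eqref{alg} gives the tracking identity
\begin{equation}\label{track}
J\by_k=J\nabla\bff(\bx_k).
\end{equation}
We abbreviate $P=W^R$ and $\gamma=1-\delta^R$.

\subsection{A Cycle of Three Step Sizes}
This subsection is motivation and is not used in the proofs. Let $L=1$. Under weak coupling, consensus moves an agent by a nearly constant amount $-b$ per iteration. In a direction of curvature $1$, its tracker then obeys $y_{k+1}\approx(1-\alpha_k)y_k-b$. Two steps of length $1$ give $y=-b$ twice, so the agent stops moving in this direction. The BB rule now sees only a direction of curvature $\mu$ and returns $\alpha=\kappa$, which gives $y=(\kappa-2)b$. The pattern repeats, and the mean of $y$ is $(\kappa-4)b/3$. This mean drives the slow exchange between agents, and it changes sign at $\kappa=4$.

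\section{Main Results}
We begin with the lower bound. It holds on every network that satisfies Assumption 3.

\begin{theorem}\label{t1}
Let $\kappa>4$ and $\varepsilon>0$. There is $\gamma_0=\gamma_0(\kappa,\varepsilon)\in(0,1)$ with the following property. If $W$ satisfies Assumption 3 and $1-\delta^R\leq\gamma_0$, then there are objectives on $\mathbb{R}^3$ satisfying Assumptions 1-2, and initial data, for which $\|\bx_k-\bx^*\|$ grows geometrically.

If moreover $W=\delta I+(1-\delta)J$ and $n\geq4\kappa$, the run can be chosen so that no $s_k^i$ vanishes and
\begin{equation}\label{mean}
\frac1n\sum_{i=1}^n\alpha_k^i\leq\frac2L-\frac{\mu}{L^2}\qquad\text{for all }k.
\end{equation}
\end{theorem}

The objectives in Theorem \ref{t1} are not exactly quadratic, and the initial data are specially chosen. For two agents, neither feature is needed.

\begin{theorem}\label{t2}
Let $\kappa>4$, $\varepsilon>0$ and $n=p=2$. There are $\gamma_1>0$ and symmetric matrices $A_1,A_2$, each with eigenvalues $\mu$ and $L$, such that the functions $f_i(x)=\frac12x^TA_ix-a_i^Tx$ satisfy Assumptions 1-2 and have the following property. If $W$ satisfies Assumption 3 and $1-\delta^R\leq\gamma_1$, then $\|\bx_k-\bx^*\|$ grows geometrically for a nonempty open set of data $(a_1,a_2,\bx_0,\alpha_0^1,\alpha_0^2)$.
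\end{theorem}

The next theorem shows that both the number $4$ and the order of $R$ in Theorem \ref{t1} are sharp.

\begin{theorem}\label{t3}
For every $\kappa\geq1$ there are $\varepsilon_0,w_0,c_0>0$, depending only on $\kappa$, with the following property. Let Assumptions 1-3 hold with $\varepsilon\leq\varepsilon_0$, and suppose that
\[
\text{(a) }\ \kappa<4\text{ and }R\geq1,\qquad\text{or}\qquad\text{(b) }\ \delta^R\leq w_0.
\]
Then for every run of DGM-BB-C there is $M>0$ such that
\begin{equation}\label{rate}
\|\bx_k-\bx^*\|\leq M\Big(1-\frac{c_0\gamma^2}{\ln(2/\gamma)}\Big)^k\qquad\text{for all }k.
\end{equation}
\end{theorem}

Fix $\mu$, $L$, $\varepsilon$ and $W$. Let $R^*$ be the least positive integer such that, for all $R\geq R^*$, every run converges on every problem satisfying Assumptions 1-2, in every dimension.

\begin{corollary}
Let $0<\varepsilon\leq\varepsilon_0$, and let $W$ satisfy Assumption 3 with $\delta>0$. If $\kappa<4$, then $R^*=1$. If $\kappa>4$, then $R^*=\Theta(1/(1-\delta))$, with constants depending only on $\kappa$ and $\varepsilon$.
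\end{corollary}
\begin{IEEEproof}
The first claim is Theorem \ref{t3}(a). For the second we may take $w_0<1$. Theorems \ref{t1} and \ref{t3}(b) give
\[
\max\Big\{1,\frac{\ln(1-\gamma_0)}{\ln\delta}\Big\}\leq R^*\leq1+\frac{\ln w_0}{\ln\delta},
\]
and both sides are of order $1/(1-\delta)$.
\end{IEEEproof}

\begin{remark}
Condition \eqref{mean} is the step size hypothesis of \cite[Theorem 1]{Gao19}. So for $\kappa>4$, that theorem becomes false if its bound on $R$ is replaced by any bound of order $o(1/(1-\delta))$ as $\delta\to1$.
\end{remark}
\begin{remark}
When $\varepsilon\leq\varepsilon_0$, the divergence is caused by the weak coupling itself. By Theorem \ref{t3}(b), the method converges on the same objectives once $R$ is large. By the same result with $n=1$, each agent alone converges to its own minimizer.
\end{remark}
\begin{remark}
If all Hessians equal $LI$, the BB step sizes are $1/L$, and each iteration multiplies $\bx_k-\by_k/L$ by $2P-P^2$. The generic rate is then $1-\gamma^2$, so the dependence of \eqref{rate} on $\gamma$ is optimal up to the logarithm. This example diverges for $R=1$ if $W$ has an eigenvalue below $1-\sqrt2$. Some restriction on negative eigenvalues is therefore needed in (a). A symmetric doubly stochastic $W$ with $\delta<1$ can always be replaced by $(I+W)/2$ or $W^2$.
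\end{remark}

\section{Auxiliary Relations}
In this section and the next we scale the objectives so that $L=1$. The letter $C$ denotes constants that depend only on $\kappa$. We will view \eqref{alg} as the linear system
\begin{equation}\label{lin}
x_k=P(x_{k-1}-y_{k-1}-d_{k-1}),\qquad y_k=P(y_{k-1}+(\partial x)_k+(\partial h)_k),
\end{equation}
where the input $d$ accounts for the step sizes and the input $h$ for the tolerance $\varepsilon$. For finitely supported inputs, consider the solution that vanishes in the distant past. We call it $(x^d,y^d)$ when $h=0$ and $(x^h,y^h)$ when $d=0$, and we put $s^d=\partial x^d$.

Let $q=e^{-\ii\omega}$ and $\hat a=\sum_ka_kq^k$. We use the seminorm
\begin{equation}\label{semi}
[a]^2=\frac1{2\pi}\int_{-\pi}^{\pi}|1-q|\,\|\hat a\|^2\,d\omega=\frac4\pi\sum_{j<k}\frac{\|a_k-a_j\|^2}{4(k-j)^2-1}.
\end{equation}
The second equality follows from the Fourier series $|1-q|=\frac4\pi\sum_{l\geq1}|1-q^l|^2/(4l^2-1)$. Note that $\|\partial a\|\leq\sqrt2\,[a]$. Lipschitz maps act boundedly on this seminorm, a property that we use in the spirit of the multipliers of Zames and Falb \cite{Zames68}.

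\begin{lemma}\label{gain}
The solutions of \eqref{lin} satisfy
\begin{gather*}
\|y^d\|\leq\|d\|,\quad\|s^d\|\leq2\|d\|,\quad[x^d]\leq2\|d\|,\quad\|x^d\|\leq\|d\|/\gamma,\\
\|y^h\|\leq2[h],\quad[x^h]\leq[h],\quad\|x^h\|\leq\|h\|,\\
\|(I-J)y^d\|+\|(I-J)s^d\|\leq3\delta^{R/2}\|d\|.
\end{gather*}
\end{lemma}
\begin{IEEEproof}
On an eigenvector of $P$ with eigenvalue $w\in[0,1]$, system \eqref{lin} gives
\begin{equation}\label{tf}
\begin{aligned}
\Delta\hat x&=-wq(1-wq)\hat d-w^2q(1-q)\hat h,\\
\Delta\hat y&=-w^2q(1-q)\hat d+w(1-q)(1-wq)\hat h,
\end{aligned}
\end{equation}
where $\Delta=1-w(2-w)q$. For $w<1$ the system is stable. For $w=1$ the factor $\Delta$ cancels, and $x^d_k=y^d_k=-d_{k-1}$. Put $a=|1-q|\leq2$. Then
\begin{equation}\label{Delta}
|1-wq|^2=(1-w)^2+wa^2,\qquad|\Delta|^2\geq(1-w)^4+wa^2.
\end{equation}
Hence $wa\leq\sqrt w|\Delta|$ and $(1-w)|1-wq|\leq|\Delta|$. Also
\[
aw^2|1-wq|^2\leq\tfrac12\big((1-w)^4+w^4a^2\big)+2wa^2\leq4|\Delta|^2.
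\]
All claims follow from these three bounds and Parseval's identity, since $w\leq\delta^R$ on the range of $I-J$.
\end{IEEEproof}

We next idealize the BB rule along an eigenvector of $A$ with eigenvalue $\lambda\in[\mu,1]$. Call a triple $(d,y,s)$ of square summable sequences in $\mathbb{R}^n$ \emph{$\lambda$-admissible} if there are numbers $\theta_k^i$ such that
\begin{equation}\label{adm}
d_k^i=\theta_k^iy_k^i,\qquad\lambda-1\leq\theta_k^i\leq\kappa\lambda-1,\qquad s_k^i=0\ \text{ whenever }\theta_k^i>0.
\end{equation}
Here $\theta$ stands for $\alpha\lambda-1$. An admissible triple need not obey any dynamics.

For $\kappa<4$, put $B=1-\lambda\in[0,3/4)$, $\beta_0=(4-\kappa)/3$ and $\beta=B/\lambda+\beta_0$. With $\psi=3y-\frac23s-\partial d$, define
\[
\Phi(d,y,s)=-\langle d,\psi\rangle+\beta\big(\|d\|^2-B^2\|y\|^2\big)-\frac94\|s-\partial y\|^2-\frac{3B}{20}\Big\|\psi+\frac53y\Big\|^2.
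\]
The next two lemmas show that $\Phi$ separates admissible triples from solutions of \eqref{lin}.

\begin{lemma}\label{local}
If $\kappa<4$, then $\Phi\leq0$ on every $\lambda$-admissible triple.
\end{lemma}
\begin{IEEEproof}
We show that each pair $(i,k)$ contributes a nonpositive amount, and we omit the index $i$. If $\theta_k\leq0$, then $d_k^2\leq B^2y_k^2$ and
\[
-d_k\psi_k=|\theta_k|y_k\psi_k\leq\tfrac{3B}{20}\big(\psi_k+\tfrac53y_k\big)^2,
\]
which settles this case.

Now let $\theta_k>0$, so that $s_k=0$. The claim is clear if $y_k=0$. By homogeneity we may thus take $y_k=1$. Put $r=(s-\partial y)_k$, so that $y_{k-1}=1+r$. Since $\theta_k\leq\kappa\lambda-1\leq3$,
\[
(1+\beta)\theta_k\leq\kappa-\frac1\lambda+3\beta_0=4-\frac1{1-B}\leq3-B-B^2.
\]
Therefore
\begin{align*}
-d_k\psi_k+\beta d_k^2&=\theta_k\big[(1+\beta)\theta_k-3-\theta_{k-1}(1+r)\big]\\
&\leq\theta_k\big[-B-B^2-\theta_{k-1}(1+r)\big].
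\end{align*}
If $r\geq-1$, we use $\theta_{k-1}\geq-B$ to bound this by $\theta_k(Br-B^2)\leq\frac34r^2$. If $r<-1$, we bound it by $-9(1+r)\leq\frac94r^2$. In both cases the term $-\frac94r^2$ of $\Phi$ compensates.
\end{IEEEproof}

\begin{lemma}\label{global}
If $\kappa<4$, then $\Phi(d,y^d,s^d)\geq\frac7{16}\beta_0\|d\|^2$ for every finitely supported $d$.
\end{lemma}
\begin{IEEEproof}
Write $y=y^d$ and $s=s^d$. Since $\|y\|\leq\|d\|$,
\[
\beta\big(\|d\|^2-B^2\|y\|^2\big)\geq\beta(1-B^2)\|d\|^2\geq B\|y\|^2+\tfrac7{16}\beta_0\|d\|^2.
\]
It remains to prove that
\begin{equation}\label{goal}
-\langle d,\psi\rangle-\tfrac94\|s-\partial y\|^2+B\big(\|y\|^2-\tfrac1{60}\|3\psi+5y\|^2\big)\geq0.
\end{equation}
We do this for each eigenvalue $w$ of $P$ and each frequency $\omega\neq0$. By continuity we may assume $w>0$. Put $t=1/w-1\geq0$ and $c=\cos\omega$, and normalize $\hat y=1$. From \eqref{tf},
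\begin{gather*}
\hat s=1-q+t,\qquad\hat d=-\frac{(1+t)^2-(1+2t)q}{q(1-q)},\\
3\hat\psi+5=9-8t+2q+3(1+t)^2\bar q.
\end{gather*}
The three parts of $-\langle d,\psi\rangle=\langle d,\partial d\rangle-3\langle d,y\rangle+\frac23\langle d,s\rangle$ are given by
\begin{align*}
(1-c)|\hat d|^2&=(1+t)^2(1+2t)(1-c)+t^4/2,\\
-\re\hat d&=(1+t)^2c+t^2/2,\\
-\re\big(\hat d\,\overline{\hat s}\big)&=t(1+t)^2c+t^3/2+(1+2t)c-(1+t)^2(2c^2-1).
\end{align*}
So the integrand of \eqref{goal} is $F_1+B(1-F_2/60)$, where
\begin{align*}
12F_1={}&4(1+2c)^2+32(1+c^2)t\\
&+t^2\big[(43-40c+16c^2)+(20-32c)t+6t^2\big],\\
F_2={}&(82+90c+24c^2)+(-132+28c+48c^2)t\\
&+t^2\big[(106-42c+24c^2)+(36-48c)t+9t^2\big].
\end{align*}
The integrand is affine in $B$, so it suffices to check $B=0$ and $B=3/4$.

For $|c|\leq1$, the bracket in $12F_1$ is at least $19-12t+6t^2>0$. This settles $B=0$. For $B=3/4$, the integrand multiplied by $240$ equals
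\begin{align*}
&(14+50c+248c^2)+(1036-84c+496c^2)t\\
&\qquad+t^2\big[(542-674c+248c^2)+(292-496c)t+93t^2\big].
\end{align*}
The first two quadratics in $c$ have negative discriminants. The bracket is at least $116-204t+93t^2$, which is positive because $204^2=41616<43152=4\cdot116\cdot93$.
\end{IEEEproof}

\begin{lemma}\label{sep}
There is $w_0=w_0(\kappa)>0$ such that the following holds in cases (a) and (b) of Theorem \ref{t3}. For every $\lambda\in[\mu,1]$, every finitely supported $d$ and every $\lambda$-admissible $(d',y',s')$,
\[
\|d\|\leq C\mathcal{E},\qquad\text{where }\ \mathcal{E}=\|d-d'\|+\|y^d-y'\|+\|s^d-s'\|.
\]
\end{lemma}
\begin{IEEEproof}
In case (a), $\Phi$ is a bounded quadratic form, uniformly in $\lambda$. Lemmas \ref{gain}-\ref{global} give
\[
\tfrac7{16}\beta_0\|d\|^2\leq\Phi(d,y^d,s^d)-\Phi(d',y',s')\leq C\mathcal{E}(\|d\|+\mathcal{E}),
\]
and the claim follows.

In case (b), write $\approx$ for equality of sequences up to an error of norm at most $C(\mathcal{E}+\delta^{R/2}\|d\|)$. Let $\theta$ be the multiplier of the admissible triple, let $\bar\theta_k$ be the mean of $\theta_k^i$ over $i$, and put $\bar y_k=Jy^d_k=-Jd_{k-1}$. Note that $Js^d=\partial\bar y$. By Lemma \ref{gain}, $y'\approx\bar y$ and $s'\approx\partial\bar y$. Hence $d\approx\theta\bar y$, with entrywise products, and
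\[
\bar y_k\approx-\bar\theta_{k-1}\bar y_{k-1},\qquad s'_k\approx-(1+\bar\theta_{k-1})\bar y_{k-1}.
\]
Since $1+\bar\theta_{k-1}\geq1/\kappa$, it follows that $\bar y_k\approx\bar\theta_{k-1}s'_k/(1+\bar\theta_{k-1})$. The right side vanishes in every entry with $\theta_k^i>0$. Thus $d\approx\min\{\theta,0\}\bar y$, and
\[
\|d\|\leq(1-1/\kappa)\|d\|+C(\mathcal{E}+\delta^{R/2}\|d\|).
\]
A small enough $w_0$ completes the proof.
\end{IEEEproof}

The last lemma connects the actual BB step sizes with \eqref{adm}.

\begin{lemma}\label{low}
Let $0<\eta\leq1$, $\eta'=\eta\mu/8$, $\varepsilon\leq2\eta'$ and $\lambda\in[\mu,1]$. Let $\Pi$ be the spectral projector of $A$ for the eigenvalues less than $\lambda-\eta'$. If $k\geq1$ and $\alpha_k^i\lambda>1+\eta$, then $\eta'\|s_k^i\|^2\leq\|\Pi s_k^i\|^2$.
\end{lemma}
\begin{IEEEproof}
We omit the indices and assume $s\neq0$. Both formulas in \eqref{bb} satisfy $s^Tz\leq\|s\|^2/\alpha$. By Assumption 2,
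\[
(\lambda-\eta')\big(\|s\|^2-\|\Pi s\|^2\big)\leq s^TAs\leq\Big(\frac{\lambda}{1+\eta}+\varepsilon\Big)\|s\|^2\leq(\lambda-2\eta')\|s\|^2.
\]
Rearranging and using $\lambda-\eta'\leq1$ gives the claim.
\end{IEEEproof}

\section{Convergence Analysis}
We now prove Theorem \ref{t3}. After a translation and a rotation, $x^*=0$ and $A=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$. Put
\[
\tilde\by_k=\by_kA^{-1},\quad H(\bx)=(\nabla\bff(\bx)-\nabla\bff(0))A^{-1}-\bx,\quad N_k^2=\|\bx_k\|^2+\|\tilde\by_k\|^2,
\]
and $\Lambda=\sqrt{\ln(2/\gamma)}$. The map $H$ is $\kappa\varepsilon$-Lipschitz and $H(0)=0$. We assume that $\kappa\varepsilon\leq1/4$.

\begin{IEEEproof}
Step 1: Embed a finite part of the run in \eqref{lin}.

Fix $K\geq1$. Let $d_k=D_k\by_k-\tilde\by_k$ for $0\leq k\leq K$, and $d_k=0$ otherwise. Set $\bx_k=0$ for $k<0$, and let $h_k=H(\bx_{\pi(k)})$ with $\pi(k)=\min\{k,2K-k\}$. Both inputs are finitely supported, and $(\bx_k,\tilde\by_k)$ satisfies \eqref{lin} for $1\leq k\leq K$.

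Let $(x^0,y^0)$ vanish for $k<0$, equal $(\bx_0,\tilde\by_0-Ph_0)$ at $k=0$, and follow \eqref{lin} without inputs for $k\geq1$. Define
\[
x=x^d+x^h+x^0,\qquad y=y^d+y^h+y^0,\qquad s=\partial x.
\]
Then $(x_k,y_k)$ vanishes for $k<0$ and equals $(\bx_k,\tilde\by_k)$ for $0\leq k\leq K$.

With $u=x_0^0-y_0^0$ we have, for $k\geq1$,
\[
x_k^0=P(2P-P^2)^{k-1}u,\qquad y_k^0=-(I-P)x_k^0.
\]
By \eqref{track}, $Ju=0$, so only eigenvalues $w\leq1-\gamma$ occur. Summing geometric series gives $\|y^0\|\leq CN_0$ and $\|x^0\|\leq CN_0/\gamma$. On each eigenvector, the transform of $(x_k^0)_{k\geq1}$ is $wqu/\Delta$. By \eqref{Delta},
\[
|1-q|w^2/|\Delta|^2\leq\min\{|1-q|^{-1},\gamma^{-2}\}.
\]
Integration gives $[x^0]\leq C\Lambda N_0$.

Step 2: Bound the effect of $h$.

The map $\pi$ does not increase distances, is at most two-to-one, and takes values at most $K$. The weights in \eqref{semi} decrease with $k-j$. Hence
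\begin{equation}\label{hx}
[h]\leq2\kappa\varepsilon[x],\qquad\|h\|\leq2\kappa\varepsilon\|x\|.
\end{equation}
Lemma \ref{gain} gives $[x]\leq2\|d\|+[h]+[x^0]$, and so $[x]\leq4\|d\|+2[x^0]$. Put $E=\varepsilon\|d\|+\Lambda N_0$. Then $[h]\leq CE$, and Lemma \ref{gain} yields
\begin{equation}\label{err}
\|y-y^d\|+\|s-s^d\|\leq CE.
\end{equation}
The coefficient of $\varepsilon\|d\|$ here does not depend on the network.

Step 3: Bound $d$.

Let the subscript $(j)$ select column $j$, and put
\[
E_j=\|(y-y^d)_{(j)}\|+\|(s-s^d)_{(j)}\|+\|(d_0)_{(j)}\|.
\]
By \eqref{err}, $\sum_jE_j^2\leq CE^2$. For a fixed $j$, let $\theta_k^i=\alpha_k^i\lambda_j-1$ for $1\leq k\leq K$, and $\theta_k^i=0$ otherwise. Then $d_{(j)}=\theta y_{(j)}$ except at $k=0$.

For $\eta\in(0,1]$, let $\mathcal{T}_j=\{(i,k):\theta_k^i>\eta\}$. Define $(\theta',s')=(\theta,0)$ on $\mathcal{T}_j$ and $(\theta',s')=(\min\{\theta,0\},s_{(j)})$ elsewhere. The triple $(\theta'y_{(j)},y_{(j)},s')$ is $\lambda_j$-admissible. Also $|\theta-\theta'|\leq\eta$ and $\|y_{(j)}\|\leq\|d_{(j)}\|+E_j$. Lemma \ref{sep} gives
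\[
\|d_{(j)}\|\leq C\big(\eta\|d_{(j)}\|+E_j+\|1_{\mathcal{T}_j}s_{(j)}\|\big),
\]
with $C$ independent of $\eta$. We fix $\eta=\eta(\kappa)$ so that the first term can be absorbed on the left, and we require $\varepsilon\leq2\eta'$ as in Lemma \ref{low}.

Group the columns into bands $\mathcal{I}_b=\{j:\mu+b\eta'\leq\lambda_j<\mu+(b+1)\eta'\}$, $b=0,1,\dots$, and let $\mathcal{I}_{<b}$ be the union of the earlier bands. If $(i,k)\in\mathcal{T}_j$ for some $j\in\mathcal{I}_b$, Lemma \ref{low} bounds the whole vector $s_k^i$ by its coordinates in $\mathcal{I}_{<b}$. Hence
\[
\sum_{j\in\mathcal{I}_b}\|1_{\mathcal{T}_j}s_{(j)}\|^2\leq\frac1{\eta'}\sum_{j\in\mathcal{I}_{<b}}\|s_{(j)}\|^2.
\]
Since $\|s_{(j)}\|\leq2\|d_{(j)}\|+E_j$, we obtain
\[
\sum_{j\in\mathcal{I}_b}\|d_{(j)}\|^2\leq CE^2+C\sum_{j\in\mathcal{I}_{<b}}\|d_{(j)}\|^2.
\]
The number of bands is bounded in terms of $\kappa$. Induction on $b$ thus gives $\|d\|\leq C(\varepsilon\|d\|+\Lambda N_0)$. For $\varepsilon\leq\varepsilon_0(\kappa)$, we conclude that $\|d\|\leq C\Lambda N_0$.

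Step 4: Deduce the rate.

By \eqref{err}, $\|y\|\leq C\Lambda N_0$. By Lemma \ref{gain} and \eqref{hx}, $\|x\|\leq\|d\|/\gamma+\frac12\|x\|+CN_0/\gamma$. These bounds do not depend on $K$. Hence $\sum_{k\geq0}N_k^2\leq\Gamma N_0^2$ with $\Gamma=C\Lambda^2/\gamma^2$, and we may take $\Gamma\geq2$.

The argument used only two properties of the initial data, namely \eqref{track} and $\alpha_0^i\in[1,\kappa]$. It therefore applies from any starting time. The tails $T_k=\sum_{l\geq k}N_l^2$ satisfy $T_k\leq\Gamma(T_k-T_{k+1})$. So $N_k^2\leq T_k\leq(1-1/\Gamma)^kT_0$, which proves \eqref{rate}.
\end{IEEEproof}

\section{Divergent Examples}
Both examples realize the cycle of Section II-B. A small parameter $\tau>0$ keeps the direction of low curvature excited, so that the long step recurs. The constants in $O(\cdot)$ depend only on $\kappa$.

\subsection{Proof of Theorem \ref{t1}}
\begin{IEEEproof}
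Step 1: Define the objective.

Since $\kappa>4$, we may scale so that $1<L<5/4$ and $\mu<1/4$. Fix $m\in(\mu,1/4)$. Write points of $\mathbb{R}^3$ as $x=(\zeta,u)\in\mathbb{C}\times\mathbb{R}$. Let $Ax=(m\zeta,u)$, and let $S_\rho x=(\rho^{1+\ii}\zeta,\rho u)$ for $\rho>0$. Thus $S_\rho$ is $\rho$ times a rotation.

Choose a smooth function $\chi$ that is $0$ on $(-\infty,1/2]$ and $1$ on $[2/3,\infty)$. Put
\[
F(x)=\tfrac12x^TAx+\tau G(x),\qquad G(x)=\chi(u/\|x\|)\re\big(\bar\zeta u^{1+\ii}\big),
\]
with $G=0$ for $u\leq0$. The function $G$ is smooth away from the origin, and $G(S_\rho x)=\rho^2G(x)$. Hence its Hessian is bounded, $\nabla G$ is Lipschitz, $\nabla F(0)=0$, and
\begin{equation}\label{equi}
\nabla F(S_\rho x)=S_\rho\nabla F(x).
\end{equation}
For small $\tau$, $F$ satisfies Assumptions 1-2. For $|\zeta|<u$,
\begin{equation}\label{gradF}
\nabla F(x)=\big(m\zeta+\tau u^{1+\ii},\ u+\tau\re((1+\ii)\bar\zeta u^{\ii})\big).
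\end{equation}

Step 2: Reduce to one network mode.

Put $t=\delta^{-R}-1>0$, and consider in $\mathbb{R}^3$ the recursion
\begin{equation}\label{mode}
\begin{aligned}
(1+t)x_{k+1}&=x_k-\alpha_ky_k,\\
(1+t)y_{k+1}&=y_k+\nabla F(x_{k+1})-\nabla F(x_k),
\end{aligned}
\end{equation}
with the BB step sizes of $F$. Let $W\phi=\delta\phi$ with $\phi\neq0$, so that $\mathbf{1}^T\phi=0$. Given a solution of \eqref{mode}, define
\[
f_i(x)=\phi_i^2F(x/\phi_i)+\phi_i(y_0-\nabla F(x_0))^Tx
\]
if $\phi_i\neq0$, and $f_i(x)=\frac12x^TAx$ otherwise. These functions satisfy Assumptions 1-2, and $x^*=0$.

The vectors $x_k^i=\phi_ix_k$ and $y_k^i=\phi_iy_k$ form a run of DGM-BB-C. Indeed, agents with $\phi_i\neq0$ obtain $\alpha_k$ from \eqref{bb}, and the step sizes of the others have no effect. By \eqref{equi}, it suffices to find, for all small $t$, a solution with
\begin{equation}\label{close}
x_3=S_\rho x_0,\qquad y_3=S_\rho y_0,\qquad\alpha_3=\alpha_0,\qquad\rho>1.
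\end{equation}

Step 3: Solve with prescribed step sizes.

For now, treat $\alpha=(\alpha_0,\alpha_1,\alpha_2)$ as a parameter near $(1/m,1,1)$. Substitute
\[
x_k=(\tau(Z+tV_k),\,1+tU_k),\qquad y_k=t(\tau Q_k,\,Y_k),\qquad\rho=1+t^2\sigma,
\]
with $U_0=V_0=0$. The first two conditions of \eqref{close} prescribe
\[
U_3=t\sigma,\quad V_3=Z(\rho^{1+\ii}-1)/t,\quad Y_3=\rho Y_0,\quad Q_3=\rho^{1+\ii}Q_0.
\]
There remain six real unknowns $U_1,U_2,Y_0,Y_1,Y_2,\sigma$ and six complex unknowns $V_1,V_2,Q_0,Q_1,Q_2,Z$. They must satisfy the six vector equations \eqref{mode} for $k=0,1,2$. We replace the last $y$-equation by the sum of all three, which is
\begin{equation}\label{sum}
t(y_1+y_2+y_3)=(S_\rho-I)(\nabla F(x_0)-y_0).
\end{equation}
Divide \eqref{sum} by $t^2$ and the other five equations by $t$. Divide all complex components also by $\tau$. By \eqref{gradF}, the resulting system is smooth in the unknowns and in $(\alpha,t,\tau^2)$, including at $t=\tau=0$. At that point the indices are cyclic modulo $3$, and the system reads
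\begin{equation}\label{real}
(\partial Y)_{k+1}=(\partial U)_{k+1}=-1-\alpha_kY_k,\qquad Y_0+Y_1+Y_2=\sigma,
\end{equation}
\begin{equation}\label{cplx}
\begin{gathered}
(\partial V)_{k+1}=-Z-\alpha_kQ_k,\qquad\partial Q=m\,\partial V+(1+\ii)\,\partial U,\\
Q_0+Q_1+Q_2=(1+\ii)\sigma(mZ+1).
\end{gathered}
\end{equation}

Let $\alpha=(1/m,1,1)$. Then \eqref{real} has a unique solution, with
\[
(Y_0,Y_1,Y_2)=(-1,\,1/m-2,\,-1),\qquad\sigma=1/m-4>0.
\]
In particular $(\partial U)_1=-(\partial U)_2=1/m-1$ and $(\partial U)_3=0$.

To solve \eqref{cplx}, put $\nu=1-m$, $\xi=(1+\ii)/\nu$, $\tilde Q_k=Q_k-\xi Y_k$ and $D=m(Z-\xi)$. The first line becomes $\tilde Q_{k+1}=(1-m\alpha_k)\tilde Q_k-D$, so
\[
(\tilde Q_1,\tilde Q_2,\tilde Q_3)=-D\,(1,\ 1+\nu,\ 1+\nu+\nu^2).
\]
The second line becomes
\[
\big(3+2\nu+\nu^2+(1+\ii)\sigma\big)D=-\ii m\xi\sigma.
\]
So \eqref{cplx} also has a unique solution. It has $D\neq0$ and $(\partial V)_3=-\nu^2D/m\neq0$.

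System \eqref{real} is affine in the real unknowns and does not involve the complex ones. System \eqref{cplx} is affine in the complex unknowns. The Jacobian is thus block triangular, and uniqueness shows that it is nonsingular. The implicit function theorem gives a solution that is smooth in $(\alpha,t,\tau^2)$ near $((1/m,1,1),0,0)$.

On a small neighborhood, $\sigma$, $|(\partial U)_1|$, $|(\partial U)_2|$ and $|(\partial V)_3|$ stay above a positive constant. Moreover, \eqref{real} gives $(\partial U)_3=0$ whenever $\alpha_1=\alpha_2=1$, for any $\alpha_0$. Hence
\begin{equation}\label{quiet}
(\partial U)_3=O(|\alpha_1-1|+|\alpha_2-1|+t+\tau^2).
\end{equation}

Step 4: Match the step sizes with the BB rule.

Fix a small constant $\vartheta>0$. Let $0<t\leq\tau^{3/2}$, and let $\alpha$ range over the box
\[
|\alpha_0-1/m|\leq\vartheta,\qquad|\alpha_1-1|\leq\tau^{3/2},\qquad|\alpha_2-1|\leq\tau^{3/2}.
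\]
For $k=1,2,3$, let $\alpha'_k$ be the BB step size computed from the solution of Step 3. By \eqref{gradF},
\[
s_k=t\big(\tau(\partial V)_k,\,(\partial U)_k\big),\qquad z_k=t\big(O(\tau),\,(\partial U)_k+O(\tau^2)\big).
\]
So both formulas give $\alpha_1',\alpha_2'=1+O(\tau^2)$. By \eqref{quiet}, $s_3=t\tau((\partial V)_3,O(\tau^{1/2}))$. Since $z_3=As_3+O(\tau\|s_3\|)$, both formulas give $\alpha'_3=1/m+O(\tau^{1/2})$.

Fix $\tau$ small enough. The continuous map $\alpha\mapsto(\alpha_3',\alpha_1',\alpha_2')$ then sends the box into itself, and Brouwer's theorem gives a fixed point. The corresponding solution satisfies \eqref{close}. Its initial step size lies in $[1/L,1/\mu]$ because it equals a BB step size. This proves the first assertion with $\gamma_0=\tau^{3/2}/(1+\tau^{3/2})$.

Step 5: Enforce \eqref{mean}.

Let $W=\delta I+(1-\delta)J$ and $w=\delta^R$. Take $\phi=(1,-1,0,\dots,0)^T$ and keep agents $1$ and $2$ as above. Choose nonzero reals $a_3,\dots,a_n$ with sum zero. For $i\geq3$, use instead $f_i(x)=\frac12x^TAx-a_iu$, $x_0^i=0$ and $\alpha_0^i=1$. We still have $x^*=0$.

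The variables of each of the two groups sum to zero, so $W^R$ acts as multiplication by $w$ and the groups do not interact. For $i\geq3$ and $k\geq1$, induction gives $x_k^i=(0,\,w(2w-w^2)^{k-1}a_i)$ and $\alpha_k^i=1$. No displacement vanishes in either group. Finally,
\[
\frac Ln\sum_{i=1}^n\alpha_k^i\leq\frac{2\kappa}n+L<\frac74<2-\frac1\kappa,
\]
which is \eqref{mean}.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{t2}}
\begin{IEEEproof}
Scale so that $L=1$. With upper signs for $i=1$ and lower signs for $i=2$, let
\[
\ell_i=(\pm\sin\tau,\cos\tau)^T,\quad e_i=(\cos\tau,\mp\sin\tau)^T,\quad A_i=\ell_i\ell_i^T+\mu e_ie_i^T.
\]
For small $\tau$, Assumption 2 holds with $A=\mathrm{diag}(\mu,1)$. The matrix $T=A_1^{-1}+A_2^{-1}$ is diagonal, with entries $2\kappa+O(\tau^2)$ and $2+O(\tau^2)$. The off-diagonal entries of $P$ equal $g=\gamma/2$. We set $\gamma_1=2\tau^2$, so that $0<g\leq\tau^2$.

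Step 1: Change variables.

Put $X^1=x^1-x^*$, $X^2=x^*-x^2$, $Y^1=y^1$ and $Y^2=-y^2$. The sign changes do not affect \eqref{bb}. By \eqref{track}, the vector $v=A_iX^i-Y^i$ is the same for both agents. Put $b=gTv$ and $\hat g=g^2/(1-2g)$. Iteration \eqref{alg} becomes
\begin{align*}
X^i_{k+1}-X_k^i&=-\alpha_k^iY_k^i-b_k-g\textstyle\sum_j(A_j^{-1}-\alpha_k^jI)Y_k^j,\\
Y_{k+1}^i&=Y_k^i+A_i(X_{k+1}^i-X_k^i)-\tfrac{g}{1-2g}(Y_{k+1}^1+Y_{k+1}^2),\\
b_{k+1}&=b_k+\hat g\,T(Y_{k+1}^1+Y_{k+1}^2).
\end{align*}
Write $b=(b',b'')$. Let $\Omega$ be the open set of states $(b,Y^1,Y^2,\alpha^1,\alpha^2)$ with $b''>0$ and, for $i=1,2$,
\[
|b'|<\tfrac12\tau b'',\quad|\ell_i^TY^i+b''|<\tau b'',\quad|e_i^TY^i|<2\tau b'',\quad|\alpha^i-\kappa|<\tau.
\]

Step 2: Follow three iterations from $\Omega$.

By homogeneity, let $b_0''=1$. Then $\ell_i^Tb_0=1+O(\tau^2)$, and $\beta_i=e_i^Tb_0$ satisfies $\tau/3\leq|\beta_i|\leq3\tau/2$. During three iterations the $Y^i$ stay bounded and $b$ changes by $O(\tau^4)$. Hence
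\[
X_{k+1}^i-X_k^i=-\alpha_k^iY_k^i-b_0+O(\tau^2),\qquad Y_{k+1}^i=(I-\alpha_k^iA_i)Y_k^i-A_ib_0+O(\tau^2).
\]
With $\nu=1-\mu$, we obtain in turn
\begin{align*}
Y_1^i&=(\kappa-2+O(\tau))\ell_i-\mu\beta_ie_i+O(\tau^2),&\alpha_1^i&=1+O(\tau^2),\\
Y_2^i&=-\ell_i-\mu(1+\nu)\beta_ie_i+O(\tau^2),&\alpha_2^i&=1+O(\tau^2),\\
Y_3^i&=-\ell_i-\mu(1+\nu+\nu^2)\beta_ie_i+O(\tau^2),&\alpha_3^i&=\kappa+O(\tau^2).
\end{align*}
To justify the step sizes, note that the three displacements are
\[
(\kappa-1)\ell_i+O(\tau),\qquad-(\kappa-1)\ell_i+O(\tau),\qquad-\nu^2\beta_ie_i+O(\tau^2).
\]
Each makes an angle $O(\tau)$ with an eigenvector of $A_i$. Both formulas in \eqref{bb} therefore return the inverse eigenvalue up to $O(\tau^2)$.

Step 3: Show that $\Omega$ is invariant.

Put $\bar m=\mu(3+2\nu+\nu^2)$. Since $\beta_1+\beta_2=2b_0'\cos\tau$, the sum of the six vectors $Y_k^i$ above is
\[
\big(-2\bar mb_0'+O(\tau^2),\ 2(\kappa-4)+O(\tau)\big).
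\]
Therefore
\[
b_3'=(1-4\kappa\bar m\hat g)b_0'+O(\hat g\tau^2),\qquad b_3''=1+\hat g\big(4(\kappa-4)+O(\tau)\big).
\]
For small $\tau$, this gives $|b_3'|<\tau/2$ and $b_3''\geq1+2(\kappa-4)\hat g$. By Step 2,
\[
|\ell_i^TY_3^i+b_3''|=O(\tau^2),\quad|e_i^TY_3^i|\leq\tfrac98\tau+O(\tau^2),\quad|\alpha_3^i-\kappa|=O(\tau^2).
\]
So the state returns to $\Omega$ every three iterations, and $b''$ grows geometrically. Throughout the run, $\|Y^i\|=O(b'')$ and $\|v\|\geq b''/(2\kappa g)$. Hence $X^i=A_i^{-1}(v+Y^i)$ grows geometrically too.

Finally, $(v_0,Y_0^1,Y_0^2)$ depends linearly on $(a_1,a_2,\bx_0)$. This map is onto: the choice $a_1=-a_2=v_0$ gives $x^*=0$, and $\bx_0$ can then be chosen to produce any $Y_0^1,Y_0^2$. The data with $\alpha_0^i\in(\kappa-\tau,\kappa)$ that start in $\Omega$ thus form a nonempty open set.
\end{IEEEproof}

\section{Conclusion}
For objectives close to a common quadratic and positive semidefinite weights, we have determined the order of the number of inner consensus rounds that DGM-BB-C needs whenever $\kappa\neq4$. Below $4$, one round suffices on every network. Above $4$, every network needs order $1/(1-\delta)$ rounds, which matches the dependence on $\delta$ in \cite{Gao19}. We have not settled the case $\kappa=4$, and our lower bound does not cover exactly equal Hessians ($\varepsilon=0$). The tolerance $\varepsilon_0$ produced by our proof is small, and its best value remains open.

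\end{document}
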